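\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[bf,sf]{titlesec}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\wFPR}{\overline{\mathrm{FPR}}}
\newcommand{\wFNR}{\overline{\mathrm{FNR}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\bfseries TightBase: Optimal Error Rates for Detecting\\ Malicious Documents in RAG Knowledge Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker can control the answers of a retrieval-augmented generation (RAG) system by adding small groups of similar documents to its knowledge database. CleanBase (Jin et al., 2026) detects such groups as cliques in a similarity graph, and comes with upper bounds on its false positive rate (FPR) and false negative rate (FNR). In this work, we sharpen both bounds and determine the best worst-case guarantee that \emph{any} detector can give in the same parameters. Suppose that $N$ documents include $t$ malicious groups of size $m$, that an unrelated pair exceeds the similarity threshold with probability $p$, and that a pair within a group fails to do so with probability $\eps$. Up to constants depending on $m$, the worst-case FPR of CleanBase with $k\ge m$ neighbors is $\min\{1,N^2q^3+tq^2\}$, where $q\asymp\min\{p,k/N\}$. For small $p$ and $\eps$, its FNR is about $\binom m2\eps^{m-2}$, where the earlier bound was about $3\eps$. We then give a detector, TightBase, that achieves FNR $O(\eps^{r+1})$ and FPR $O(N^{m-1}p^{\binom m2-r}+tp^{m-1-r})$ for each $0\le r\le m-2$, and we prove matching lower bounds for all detectors. Finally, we drop the assumption of independent similarities. For every document distribution and embedding model, TightBase has the smallest worst-case FPR, up to a factor $2\cdot 3^m$, among detectors that catch the same groups.
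\end{abstract}

\section{Introduction}

\emph{Retrieval-augmented generation (RAG)}~\citep{lewis} lets a large language model (LLM) answer a question with the help of documents retrieved from a \emph{knowledge database}. The database often holds millions of documents from open sources. An attacker who adds a handful of crafted documents can make the LLM return a chosen answer to a chosen question~\citep{greshake,zou}.

\citet{jin} observed that documents crafted for the same question tend to resemble each other. Their detector, CleanBase, builds the $k$-nearest neighbor ($k$NN) graph of the database, deletes edges of similarity at most $\tau$, and flags every document that lies in a triangle. They bound its \emph{false positive rate (FPR)} and \emph{false negative rate (FNR)} in terms of two numbers. One is the probability $p$ that an unrelated pair has similarity above $\tau$. The other is the probability $\eps$ that a pair from the same malicious group does not.

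However, this analysis leaves three gaps. First, the bounds are loose. With $N$ documents, the FPR bound exceeds $1$ once $p$ is above roughly $k/N$, and the FNR bound stays near $3\eps$ however large the groups are. Second, there is no lower bound, so one cannot tell whether another detector would do better. Third, the proofs treat similarities as independent, and they cover only the mutual $k$NN graph, whereas CleanBase uses the union graph by default.

\para{Our work} We first find the error rates of CleanBase on both graphs. With $t$ malicious groups of fixed size $m$, its worst-case FPR has order $\min\{1,N^2q^3+tq^2\}$, where $q\asymp\min\{p,k/N\}$. In particular, the FPR is $O(k^3/N)$ at every threshold. When $p$ is small, the FNR has order $\eps^{m-2}$.

We then determine the optimal trade-off between the two rates. Our detector, TightBase, flags any $m$ documents of which at most $r$ pairs are dissimilar. Each extra pair that it tolerates multiplies its FNR bound by about $\eps$ and its FPR bound by about $1/p$. We prove that no detector improves on this trade-off by more than factors depending on $m$. For example, let $p=c/N$, and fix $c$, $t$ and $k\ge m\ge4$. As $N$ grows, the FPR bound of \citet{jin} stays bounded away from zero, and the true worst-case FPR of CleanBase is $\Theta(1/N)$. TightBase attains the same order of FNR with FPR $\Theta(1/N^2)$, which is optimal for small $\eps$.

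The optimality of TightBase does not depend on independent similarities. We show that, for any distribution of benign documents, every detector can be replaced by one that examines only $m$ documents at a time, at the cost of a constant factor in FPR.

Our main contributions are the following:
\begin{itemize}
\item We prove upper and lower bounds on the FPR and FNR of CleanBase that improve both theorems of \citet{jin} and cover both $k$NN graphs (Theorems~\ref{thm:fpr} and~\ref{thm:fnr}).
\item We determine the optimal worst-case trade-off between FPR and FNR over all detectors, and show that TightBase attains it (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We prove that local scans, including TightBase, are optimal up to a constant factor for arbitrary document distributions and embedding models (Theorem~\ref{thm:local}).
\end{itemize}

\section{Related Work}

\subsection{Attacks and Defenses for RAG}

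\para{Attacks} PoisonedRAG~\citep{zou} inserts several documents per target question, each designed to be retrieved and to steer the LLM. DiPoison~\citep{park} also trains the inserted documents to differ from each other, and evades clustering defenses in experiments.

\para{Defenses} RobustRAG~\citep{xiang} and TrustRAG~\citep{zhou} act on the retrieved documents at query time. CleanBase~\citep{jin} cleans the database in advance and is the closest work to ours. Its two theorems, recalled in Section~\ref{sec:cleanbase}, are the best bounds we know of for this problem. \citet{pathak} bound the advantage of a filter applied at ingestion by the total variation distance between malicious and benign batches, which they study empirically. That bound does not give rates in terms of the size of the database.

\subsection{Planted Subgraphs}

\para{Thresholds} Counting small subgraphs through a given node of a random graph is classical~\citep{spencer}, as is scanning over subsets to find a dense one~\citep{acv}. Thresholds for detecting or recovering a general planted subgraph are studied by \citet{mnssz}, \citet{elimelech} and \citet{lee}, and for weighted graphs by \citet{hou}. Our question differs in two ways. We need the error probabilities for a single document up to constant factors, even when they are very small. We must also allow many planted groups with adversarial internal weights, and these groups themselves cause false positives.

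\para{Techniques} Lemma~\ref{lem:plant} is the standard second moment argument of this literature. The proof of Theorem~\ref{thm:local} plants a witness drawn from the benign data. It is related in spirit to the planting trick of \citet{aco} and to its use by \citet{spread}.

\section{Problem Formulation}

The database has $n$ benign documents and $t\ge1$ malicious \emph{groups} $D_1,\dots,D_t$. Each group has $m$ documents and serves one set of target questions. We put $N=n+mt$ and assume throughout that $m\ge3$ and $n\ge mt$.

\subsection{Threat Model}

\para{Attacker's goal} The attacker wants the documents of a group to escape detection.

\para{Attacker's background knowledge and capability} The attacker knows the detector and the distribution of the benign data, but does not see the benign documents. It may build different groups in different ways.

\para{Defender's goal, background knowledge, and capability} The defender wants a low FNR, and an FPR that is low under every attack. A \emph{detector} is any randomized rule that receives the database in uniformly random order and flags some of its documents. Hence relabeling the documents does not change the probability that any one of them is flagged. In our lower bounds, the detector may know all parameters and the benign distribution, and may use unlimited computation.

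\section{Our TightBase}

\subsection{Motivation}

We view documents as nodes and write $w_{uv}$ for the similarity, or \emph{weight}, of a pair. A pair is \emph{heavy} if $w_{uv}>\tau$. The \emph{mutual} $k$NN graph joins two nodes if each is among the $k$ nodes most similar to the other. The \emph{union} graph joins them if at least one is. CleanBase keeps the heavy edges of one of these graphs, obtaining a graph $G'$, and flags the nodes in triangles of $G'$.

A triangle has three heavy pairs, while a malicious group typically has almost $\binom m2$. Asking for more heavy pairs should remove false positives, and tolerating a few light pairs should avoid false negatives. Sets of this kind are known as \emph{defective cliques}~\citep{yu}. \citet{jin} suggested approximate cliques as future work, without an analysis.

\subsection{Step I: Constructing a Threshold Graph}

TightBase joins every heavy pair by an edge. It puts no limit on the number of neighbors.

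\subsection{Step II: Identifying Defective Cliques}

Given a tolerance $r\in\{0,\dots,m-2\}$, TightBase flags every node that belongs to a set of $m$ nodes with at most $r$ missing edges. Such a set is connected, because disconnecting a complete graph on $m$ nodes takes at least $m-1$ deletions. If the graph has maximum degree $\Delta\ge1$, this step therefore takes $O_m(N\Delta^{m-1})$ time.

\section{Theoretical Analysis}

We define the model and the error rates, and then analyze CleanBase, the optimal trade-off, and dependent similarities in turn.

\para{Notations} Let $M=\binom m2$. We write $c_m$ for a positive constant depending only on $m$, and use $O_m$ and $\Theta_m$ in the same sense. We set $0^0=1$.

\subsection{Definitions}

\begin{definition}[Independent Similarity Model]\label{def:model}
A pair is \emph{internal} if both documents lie in the same group, and \emph{background} otherwise. Background weights are i.i.d.\ with a continuous distribution function $F_b$, and $p=1-F_b(\tau)\in(0,1)$. An \emph{attack} is any joint law of the internal weights, drawn independently of the background weights. The detector sees all weights.

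A group is \emph{regular with law $F_m$} if its internal weights are i.i.d.\ with distribution function $F_m$ and independent of all other weights. An attack is \emph{homogeneous} if all groups are regular with the same law.
\end{definition}

The proofs of \citet{jin} use this model with homogeneous attacks, and denote $p$ by $p_b$. For such attacks, the following rates agree with theirs.

\begin{definition}[False Positive Rate]
Under a given attack, $\FPR$ is the probability that a given benign document is flagged. Its supremum over all attacks is $\wFPR$.
\end{definition}

\begin{definition}[False Negative Rate]
Under an attack in which $D_1$ is regular with law $F_m$, $\FNR$ is the probability that a given member of $D_1$ is not flagged. Its supremum over all such attacks with $F_m(\tau)\le\eps$ is $\wFNR_\eps$.
\end{definition}

\subsection{Tight Bounds of FPR and FNR for CleanBase}\label{sec:cleanbase}

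For the mutual graph and $\eps=F_m(\tau)$, Theorems 1 and 2 of \citet{jin} state that
\begin{align}
\FPR&\le 1-(1-p)^{\binom k2}+(k-1)\,mtp\,e^{mtp}+\binom{N-1}{k}p^k+O(p^2),\label{eq:oldfpr}\\
\FNR&\le 1-(1-\eta)^6(1-\eps)^3.\label{eq:oldfnr}
\end{align}
Here $\eta=\exp(-(N-m)\,\mathrm{KL}(\alpha\|p))$, $\alpha=\frac{k-m+2}{N-m}$, and $\mathrm{KL}$ is the binary Kullback--Leibler divergence. To state our bounds, let $\kappa=1$ for the mutual graph and $\kappa=3$ for the union graph, and put
\[
q=\min\Bigl\{p,\ \frac{k+1}{N-m-1}\Bigr\}.
\]

\begin{theorem}[FPR of CleanBase]\label{thm:fpr}
Under every attack, CleanBase satisfies
\begin{equation}\label{eq:fpr}
\FPR\le\kappa\Bigl[\binom{N-1}{2}q^3+tMq^2\Bigr].
\end{equation}
With $\frac{k+1}{N-m-1}$ in place of $q$, this also holds when $\tau$ is computed from the data. Conversely, if $k\ge m$, then on either graph some homogeneous attack gives
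\[
\FPR\ge c_m\min\{1,\ N^2q^3+tq^2\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:fpr}.\end{proof}

\begin{theorem}[FNR of CleanBase]\label{thm:fnr}
Let $k\ge m-1$, and let $D_1$ be regular with $F_m(\tau)=\eps$. Put $\gamma=\Pr(\mathrm{Bin}(N-m,p)\ge k-m+2)$, $\delta=1-(1-\eps)(1-\gamma)$, $\xi=2N^2q^3+5mNq^2$, and
\[
B(x)=\sum_{j=0}^{m-1}\binom{m-1}{j}(1-x)^jx^{m-1-j}\eps^{\binom j2}.
\]
Then CleanBase satisfies
\[
(1-\xi)B(\eps)\ \le\ \FNR\ \le\
\begin{cases}B(\delta)&\text{on the union graph},\\ \gamma+(1-\gamma)B(\delta)&\text{on the mutual graph}.\end{cases}
\]
Moreover, $B(\eps)=M\eps^{m-2}+O_m(\eps^{m-1})$ and $B(\delta)\le2^{m-1}(\eps+\gamma)^{m-2}$. Both upper bounds are at most $1-(1-\gamma)^3(1-\eps)^3$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:fnr}.\end{proof}

\para{Remarks} Bound~\eqref{eq:fpr} has no term linear in $p$, and it is $O_m(k^3/N)$ even where \eqref{eq:oldfpr} exceeds $1$. For the FNR, note that $\eps^{m-2}\le B(\eps)$ and $B(\delta)\le(1+\gamma/\eps)^{m-1}B(\eps)$ when $\eps>0$. So for fixed $m$, the two sides of Theorem~\ref{thm:fnr} are asymptotically equal if $\xi\to0$ and $\gamma=o(\eps^{m-2})$. On the union graph, the second condition can be relaxed to $\gamma=o(\eps)$.

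If $p\le\alpha$, the Chernoff bound gives $\gamma\le\eta$, so Theorem~\ref{thm:fnr} implies \eqref{eq:oldfnr}. The condition $p\le\alpha$ is implicit in the proof of \eqref{eq:oldfnr}, which can fail without it. Indeed, take $F_m=F_b$ and $p=0.9$, and let $n\to\infty$. The right side of \eqref{eq:oldfnr} tends to $0.271$. But all documents are then exchangeable, so $\FNR=1-\FPR\to1$ by \eqref{eq:fpr}.

\subsection{Optimal Trade-off between FPR and FNR}

For $0\le r\le m-1$, define
\[
A_r=\min\Bigl\{1,\ \max\bigl\{N^{m-1}p^{M-r},\ t\,p^{m-1-r}\bigr\}\Bigr\}.
\]
Then $A_0\le\dots\le A_{m-1}=1$. The first term in the maximum counts defective cliques made of unrelated documents. The second counts those in which a benign document attaches to $m-1$ members of one group.

\begin{theorem}[Upper Bounds for TightBase]\label{thm:upper}
For $0\le r\le m-2$ and every $\eps\in[0,1]$, TightBase with tolerance $r$ satisfies
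\[
\wFPR\le m^{m-1}\binom Mr A_r,\qquad \wFNR_\eps\le\binom{M}{r+1}\eps^{r+1}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}[Lower Bound for All Detectors]\label{thm:lower}
Let $0\le r\le m-1$ and $0<\eps\le\frac12$. For every detector,
\[
\wFPR\le\frac{A_r}{4(2m+2)^{m-1}}\quad\Longrightarrow\quad\wFNR_\eps\ge2^{-M-1}\eps^{r}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\para{Remarks} The optimal trade-off is therefore a staircase. Let $0\le r\le m-2$ and $0<\eps\le\frac12$, and suppose that an FPR budget $a$ satisfies
\[
m^{m-1}\binom MrA_r\le a\le\frac{A_{r+1}}{4(2m+2)^{m-1}}.
\]
Then the least $\wFNR_\eps$ among detectors with $\wFPR\le a$ is $\Theta_m(\eps^{r+1})$, and TightBase attains this order. The heights and positions of all steps are thus known up to factors depending only on $m$.

CleanBase corresponds to the step $r=m-3$. For $m=3$, TightBase with this tolerance is CleanBase with $k=N-1$. For $m\ge4$, it can be better by a polynomial factor. If $p=c/N$ with $c$ and $t$ fixed, then $A_{m-3}=\Theta(N^{-2})$, while Theorem~\ref{thm:fpr} gives $\Theta(N^{-1})$ for every $k\ge m$.

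\subsection{Optimality under Dependent Similarities}

Similarities between real embeddings are dependent, since two documents close to a third tend to be close to each other. The next model assumes nothing about the embedding.

\begin{definition}[Document Model]
Benign documents are i.i.d.\ from an arbitrary distribution $\mu$ on finite strings. An attack is a random list of $mt$ documents, independent of the benign ones. The detector sees the documents themselves, and $\wFPR$ is the supremum of its FPR over these attacks.
\end{definition}

\begin{definition}[Local Scan]
Let $\mathcal A$ be a set of ordered $h$-tuples of documents, where $1\le h\le m$. The \emph{$\mathcal A$-scan} flags a document if it is the first of $h$ distinct database entries that form a tuple in $\mathcal A$. A detector \emph{catches $\mathcal A$ with confidence $\beta$} if, for every fixed attack list and every $h$ distinct entries of the list that form a tuple in $\mathcal A$, it flags the first of them with probability at least $\beta$.
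\end{definition}

The $\mathcal A$-scan catches $\mathcal A$ with confidence $1$. No detector can do so with a much smaller FPR.

\begin{theorem}[Optimality of Local Scans]\label{thm:local}
In the document model, if a detector catches $\mathcal A$ with confidence $\beta>0$, then
\[
\wFPR(\mathcal A\text{-scan})\le\frac{3^h-1}{2\beta^2}\ \wFPR(\text{detector}).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

\para{Remarks} For any embedding model and similarity function, TightBase is a scan with $h=m$. Its worst-case FPR is thus at most $2\cdot3^m$ times that of any detector that catches the same defective cliques with confidence $\frac12$. The factor does not depend on $N$, $t$, $\mu$ or $\tau$.

We may also start from any detector, and let $\mathcal A$ consist of all $m$-tuples that it catches with confidence $\frac12$. The $\mathcal A$-scan catches them with certainty and loses at most the same factor. This limits the worst-case gain from global methods such as community detection and Sybil detection, which \citet{jin} proposed for future study.

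\section{Numerical Comparison}

We evaluate the bounds at the parameters that \citet{jin} use for the NQ database: $n=2{,}681{,}468$, $t=100$, $m=5$ and $k=10$. Table~\ref{tab} reports rounded values of the formulas; we ran no experiments.

\begin{table}[h]
\centering
\caption{Upper bounds for CleanBase on the mutual graph. Left: FPR, with the $O(p^2)$ term of \eqref{eq:oldfpr} omitted. Right: FNR at $p=10^{-7}$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|}\hline
$p$&Bound \eqref{eq:oldfpr}&Theorem~\ref{thm:fpr}\\\hline\hline
$10^{-7}$&$4.5\cdot10^{-4}$&$3.6\cdot10^{-9}$\\
$10^{-6}$&$9.9\cdot10^{-3}$&$3.6\cdot10^{-6}$\\
$\ge10^{-5}$&$>1$&$2.5\cdot10^{-4}$\\\hline
\end{tabular}\qquad
\begin{tabular}{|c|c|c|}\hline
$\eps$&Bound \eqref{eq:oldfnr}&Theorem~\ref{thm:fnr}\\\hline\hline
$0.01$&$0.030$&$9.9\cdot10^{-6}$\\
$0.1$&$0.27$&$8.9\cdot10^{-3}$\\
$0.3$&$0.66$&$0.17$\\\hline
\end{tabular}
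\end{table}

Theorem~\ref{thm:fpr} is sharp enough to test the model. At every threshold, it bounds the FPR by $0.025\%$ on the mutual graph and $0.075\%$ on the union graph. For most attacks on NQ, \citet{jin} measure $1.5\%$ and $1.8\%$. Their false positives therefore cannot be explained by i.i.d.\ background similarities. This is one reason to have Theorem~\ref{thm:local}.

\section{Discussion and Limitations}

\para{Scope of the bounds} The explicit rates require Definition~\ref{def:model}. Theorem~\ref{thm:local} gives optimality for i.i.d.\ documents, but not the value of the optimal FPR. Our constants grow quickly with $m$, which TightBase takes as an input. Optimality is in the worst case over attacks, so a detector tuned to one known $F_m$ may do better. In Theorem~\ref{thm:lower}, the evading attack is homogeneous for the term $N^{m-1}p^{M-r}$, but uses the other groups as decoys for the term $tp^{m-1-r}$.

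\para{Adaptive attacks} The FPR upper bounds in Theorems~\ref{thm:fpr} and~\ref{thm:upper} are proved through events that involve only background weights. They remain valid if the attacker chooses the internal weights after seeing those weights. On the other hand, an attacker who disperses its documents, as in \citet{park}, can make $\eps$ close to $1$, and our FNR bounds then offer no protection.

\section{Conclusion and Future Work}

We sharpened both error bounds for CleanBase and showed that searching for defective cliques gives the optimal worst-case trade-off between FPR and FNR. Local scans remain optimal, up to a constant factor, for arbitrary embeddings. It remains open to find the best dependence on $m$, and to obtain explicit rates for realistic embedding distributions.

\begin{thebibliography}{99}
\bibitem[Achlioptas and Coja-Oghlan(2008)]{aco} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. In \emph{FOCS}, 2008.
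\bibitem[Arias-Castro and Verzelen(2014)]{acv} E.~Arias-Castro and N.~Verzelen. Community detection in dense random networks. \emph{Annals of Statistics}, 42(3), 2014.
\bibitem[Elimelech and Huleihel(2025)]{elimelech} D.~Elimelech and W.~Huleihel. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069, 2025.
\bibitem[Greshake et~al.(2023)]{greshake} K.~Greshake et~al. Not what you've signed up for: Compromising real-world LLM-integrated applications with indirect prompt injection. In \emph{AISec}, 2023.
\bibitem[Hou and Liu(2026)]{hou} Z.~Hou and J.~Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335, 2026.
\bibitem[Jin et~al.(2026)]{jin} W.~Jin, X.~Wang, W.~Zou, J.~Jia, and N.~Gong. CleanBase: Detecting malicious documents in RAG knowledge databases. arXiv:2605.00460, 2026.
\bibitem[Lee et~al.(2025)]{lee} D.~Lee, F.~Pernice, A.~Rajaraman, and I.~Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723, 2025.
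\bibitem[Lewis et~al.(2020)]{lewis} P.~Lewis et~al. Retrieval-augmented generation for knowledge-intensive NLP tasks. In \emph{NeurIPS}, 2020.
\bibitem[Mossel et~al.(2022)]{spread} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.
\bibitem[Mossel et~al.(2023)]{mnssz} E.~Mossel, J.~Niles-Weed, Y.~Sohn, N.~Sun, and I.~Zadik. Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830, 2023.
\bibitem[Park et~al.(2026)]{park} J.~Park, Y.~Cho, B.~Choi, and H.~Kim. Divide and poison: Dispersed RAG poisoning evades similarity-based defenses. arXiv:2612.19745, 2026.
\bibitem[Pathak and Sharma(2026)]{pathak} P.~K. Pathak and T.~K. Sharma. Coverage is not containment: A fundamental limit of admission-time defenses against coordinated poisoning of vector retrieval. arXiv:2608.16044, 2026.
\bibitem[Spencer(1990)]{spencer} J.~Spencer. Counting extensions. \emph{Journal of Combinatorial Theory, Series A}, 55:247--255, 1990.
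\bibitem[Xiang et~al.(2024)]{xiang} C.~Xiang et~al. Certifiably robust RAG against retrieval corruption. arXiv:2405.15556, 2024.
\bibitem[Yu et~al.(2006)]{yu} H.~Yu, A.~Paccanaro, V.~Trifonov, and M.~Gerstein. Predicting interactions in protein networks by completing defective cliques. \emph{Bioinformatics}, 22(7), 2006.
\bibitem[Zhou et~al.(2025)]{zhou} H.~Zhou et~al. TrustRAG: Enhancing robustness and trustworthiness in RAG. arXiv:2501.00879, 2025.
\bibitem[Zou et~al.(2025)]{zou} W.~Zou, R.~Geng, B.~Wang, and J.~Jia. PoisonedRAG: Knowledge corruption attacks to retrieval-augmented generation of large language models. In \emph{USENIX Security}, 2025.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

A triple of nodes that is not contained in one group has two or three background pairs.

\begin{lemma}\label{lem:triangle}
Let $T$ be a triple with $j\in\{2,3\}$ background pairs. There is an event $\mathcal B_T$, determined by the background weights, that holds whenever $T$ is a triangle of $G'$ and satisfies $\Pr(\mathcal B_T)\le\kappa q^j$.
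\end{lemma}

\begin{proof}
For background pairs, the variables $U_{xy}=1-F_b(w_{xy})$ are i.i.d.\ uniform on $[0,1]$. Every node lies in at least $N-m$ background pairs. So for each $x\in T$, we can fix $L=N-m-2$ background pairs that join $x$ to nodes outside $T$. Let $R_x$ be the $k$th smallest of their $U$-values, or $R_x=1$ if $k>L$. Put $a_x=\min\{p,R_x\}$.

The three sets of pairs are disjoint, so the $a_x$ are independent of each other and of the background weights inside $T$. If $k\le L$, then $R_x$ has the $\mathrm{Beta}(k,L+1-k)$ distribution, and for $i=1,2,3$,
\[
\E R_x^i=\prod_{l=0}^{i-1}\frac{k+l}{L+1+l}\le\Bigl(\frac{k+1}{L+1}\Bigr)^i.
\]
If $k>L$, then $q=p$. In both cases $\E a_x^i\le q^i$ for $i=1,2,3$.

Suppose that a background pair $xy$ in $T$ is heavy and that $y$ is among the $k$ nearest neighbors of $x$. Then $U_{xy}\le p$. Also $U_{xy}\le R_x$, since otherwise $k$ nodes would be strictly more similar to $x$ than $y$ is. Hence $U_{xy}\le a_x$.

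For the mutual graph, orient $T$ cyclically. Let $\mathcal B_T$ be the event that $U_{xy}\le a_x$ for every background pair oriented from $x$ to $y$. These pairs start at distinct nodes, so $\Pr(\mathcal B_T)\le q^j$. For the union graph, let $\mathcal B_T$ be the event that every background pair in $T$ has $U$-value at most $\max_{x\in T}a_x$. Then $\Pr(\mathcal B_T)=\E\max_xa_x^j\le\sum_x\E a_x^j\le3q^j$.
\end{proof}

We identify a graph with its set of edges. A rooted graph with $h$ nodes and $e$ edges is \emph{balanced} if the root and any $j$ other nodes span at most $je/(h-1)$ edges.

\begin{lemma}\label{lem:plant}
Let $P_0$ be a law of the weights under which the pairs in a set $\Phi$ have i.i.d.\ weights with law $F_b$, independent of all other weights. For $H\subseteq\Phi$, let $P_H$ be $P_0$ conditioned on all pairs of $H$ being heavy. Let $H,H'$ be i.i.d.\ random subsets of $\Phi$, and put $\chi=\E\,p^{-|H\cap H'|}$. For every detector and node $v$,
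\begin{equation}\label{eq:cs}
P_0(v\text{ is flagged})\ge\frac{\bigl(\E_HP_H(v\text{ is flagged})\bigr)^2}{\chi}.
\end{equation}
\begin{enumerate}
\item[(a)] Suppose $H$ is a uniformly random copy of a balanced graph with $h$ nodes and $e$ edges, rooted at $v$ and placed within a set of $L\ge h$ nodes containing $v$. Then $\chi\le(h+1)^{h-1}/\min\{1,L^{h-1}p^e\}$.
\item[(b)] Suppose $H$ is uniform among $t$ pairwise disjoint sets of $d$ pairs each. Then $\chi\le2/\min\{1,tp^d\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mixture $\E_HP_H$ has density $Z=\E_H[p^{-|H|}\mathbf 1\{\text{all pairs of $H$ are heavy}\}]$ with respect to $P_0$, and $\E_0Z^2=\E\,p^{|H\cup H'|-|H|-|H'|}=\chi$. Let $\phi\in[0,1]$ be the probability that $v$ is flagged given the weights. The Cauchy--Schwarz inequality gives $(\E_0Z\phi)^2\le\chi\,\E_0\phi^2\le\chi\,\E_0\phi$, which is \eqref{eq:cs}.

For (a), condition on the placement of $H$. The placement of $H'$ contains $j$ given non-root nodes with probability $\prod_{i=0}^{j-1}\frac{h-1-i}{L-1-i}\le(h/L)^j$. If the two placements share exactly $j$ non-root nodes, then $|H\cap H'|\le je/(h-1)$. With $x=Lp^{e/(h-1)}$, we obtain
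\[
\chi\le\sum_{j=0}^{h-1}\binom{h-1}{j}\Bigl(\frac hx\Bigr)^j=\Bigl(1+\frac hx\Bigr)^{h-1}\le\Bigl(\frac{h+1}{\min\{1,x\}}\Bigr)^{h-1}.
\]
For (b), we have $\chi=1-\frac1t+\frac1{tp^d}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fpr}}\label{app:fpr}

\para{Upper bound} A benign node lies in $tM$ triples with two background pairs, and in at most $\binom{N-1}2$ triples with three. Lemma~\ref{lem:triangle} and a union bound give \eqref{eq:fpr}. If $\tau$ depends on the data, then $G'$ is still a subgraph of the unpruned $k$NN graph. The proof of Lemma~\ref{lem:triangle} applies to that graph with $p=1$.

\para{Lower bound} Let $p'=\min\{p,\frac{k-m+1}{6N}\}$. Since $k\ge m$, we have $k-m+1\ge\frac{k+1}{m+1}$. Since $N\ge2m\ge6$, we have $N-m-1\ge N/3$. Therefore
\begin{equation}\label{eq:pprime}
p'\ge\frac{q}{18(m+1)}.
\end{equation}
Choose $\tau'\ge\tau$ with $1-F_b(\tau')=p'$, and fix a benign node $v$. We apply Lemma~\ref{lem:plant}, with $\tau'$ and $p'$ in place of $\tau$ and $p$, to two homogeneous attacks.
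\begin{enumerate}
\item[(i)] Take $F_m=F_b$. Let $H$ be a uniformly random triangle through $v$. A rooted triangle is balanced, so $\chi\le16/\min\{1,N^2p'^3\}$.
\item[(ii)] Take $F_m$ to be $F_b$ conditioned to exceed $\tau'$. Let $H$ join $v$ to the first two members of a uniformly random group. Then $\chi\le2/\min\{1,tp'^2\}$.
\end{enumerate}
In both cases, under $P_H$, the three nodes of $H$ have pairwise weights above $\tau'$. Each of them lies in at most $m$ pairs that are forced to exceed $\tau'$. Each of its remaining pairs exceeds $\tau'$ with probability $p'$. By Markov's inequality, at least $k-m+1$ of these do so with probability at most $Np'/(k-m+1)\le\frac16$.

So with probability at least $\frac12$, each of the three nodes has at most $k$ pairs above $\tau'$. The three nodes are then among each other's $k$ nearest neighbors, and $v$ is flagged on both graphs. By \eqref{eq:cs}, attack (i) gives $\FPR\ge\frac1{64}\min\{1,N^2p'^3\}$ and attack (ii) gives $\FPR\ge\frac18\min\{1,tp'^2\}$. Taking the larger of these and using \eqref{eq:pprime} finishes the proof.\qed

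\section{Proof of Theorem~\ref{thm:fnr}}\label{app:fnr}

\para{Upper bounds} Fix $v\in D_1$. Call a member of $D_1$ \emph{crowded} if at least $k-m+2$ of its $N-m$ background pairs are heavy. Different members have disjoint sets of background pairs. So they are crowded independently with probability $\gamma$, and independently of the internal weights. A member that is not crowded lies in at most $(k-m+1)+(m-1)=k$ heavy pairs. All its partners in these pairs are therefore among its $k$ nearest neighbors.

Call $u\in D_1\setminus\{v\}$ \emph{good} if $u$ is not crowded and $uv$ is heavy. The $m-1$ candidates are good independently with probability $1-\delta$. Given that $j$ are good, no pair among them is heavy with probability $\eps^{\binom j2}$. Hence with probability $1-B(\delta)$, there are good nodes $u,u'$ such that $uu'$ is heavy.

In that case, every pair in $\{v,u,u'\}$ is heavy and has an endpoint that is not crowded. So $v$ is flagged on the union graph. It is flagged on the mutual graph if, in addition, $v$ is not crowded. This is an independent event of probability $1-\gamma$. Both upper bounds follow.

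\para{Lower bound} The same computation, with crowding ignored, shows that $v$ lies in no triangle of heavy pairs inside $D_1$ with probability $B(\eps)$. This event depends only on internal weights.

Now consider the triples through $v$ that are not contained in $D_1$. At most $N^2/2$ have three background pairs, and $(m-1)(N-m)+(t-1)M\le\frac32mN$ have two. By Lemma~\ref{lem:triangle}, none of their events $\mathcal B_T$ occurs with probability at least $1-\xi$. This event depends only on background weights. If both events hold, then $v$ is not flagged. By independence, $\FNR\ge(1-\xi)B(\eps)$.

\para{Estimates of $B$} We have $m-1-j+\binom j2\ge m-2$, with equality exactly when $j\in\{1,2\}$. Since $\binom{m-1}1+\binom{m-1}2=M$, this gives the expansion of $B(\eps)$. Since $\eps\le\delta\le\eps+\gamma$, it also gives $B(\delta)\le2^{m-1}\delta^{m-2}\le2^{m-1}(\eps+\gamma)^{m-2}$.

Finally, two fixed candidates are both good and form a heavy pair with probability $(1-\delta)^2(1-\eps)$. Thus $1-B(\delta)\ge(1-\gamma)^2(1-\eps)^3$, which gives the last claim.\qed

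\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\para{FNR} A member of $D_1$ is missed only if at least $r+1$ of the $M$ internal pairs of $D_1$ are not heavy. This has probability at most $\binom M{r+1}\eps^{r+1}$.

\para{FPR} Fix a benign node $v$, and consider ordered tuples of $m-1$ distinct other nodes. The \emph{type} of a tuple is the partition of its positions in which two positions share a block exactly when their nodes lie in the same group.

Fix a type whose blocks of size at least $2$ have sizes $i_1,\dots,i_b$. At most $N^{m-1-\sum_li_l}\prod_l t\,m^{i_l}$ tuples have this type. Together with $v$, each of them spans $e=M-\sum_l\binom{i_l}2$ background pairs. All pairs at $v$ are background, so $e\ge m-1>r$. If the set has at most $r$ missing edges, then at least $e-r$ of its background pairs are heavy. This has probability at most $\binom erp^{e-r}\le\binom Mrp^{e-r}$. The sum of these probabilities over the tuples of the type is at most
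\begin{equation}\label{eq:type}
m^{m-1}\binom Mr N^{m-1}p^{M-r}\prod_{l=1}^b\rho(i_l),\qquad\text{where }\rho(i)=tN^{-i}p^{-\binom i2}.
\end{equation}

We claim that
\begin{equation}\label{eq:merge}
\prod_{l=1}^b\rho(i_l)\le\max\{1,\rho(m-1)\}.
\end{equation}
Suppose $i\ge2$ and $\rho(i)>1$. Since $t\le N$, we have $p^{-\binom i2}>N^{i-1}$, and so $p^{-i}>N^2$. Consequently, for every $j\ge2$,
\[
\rho(i+j)=\rho(i)\rho(j)\frac{p^{-ij}}{t}\ge\rho(i)\rho(j),\qquad\rho(i+1)=\rho(i)\frac{p^{-i}}N>\rho(i).
\]
Discard the factors in \eqref{eq:merge} that are at most $1$. If any remain, the first inequality bounds their product by a single value $\rho(i)>1$ with $i\le m-1$. Repeated use of the second gives $\rho(i)\le\rho(m-1)$. This proves the claim.

Since $N^{m-1}p^{M-r}\rho(m-1)=tp^{m-1-r}$, the quantity \eqref{eq:type} is at most
\[
m^{m-1}\binom Mr\max\{N^{m-1}p^{M-r},\ tp^{m-1-r}\}.
\]
There are at most $(m-1)!$ types, because every partition is the cycle partition of a permutation. Each set of $m-1$ nodes is counted by exactly $(m-1)!$ tuples. By a union bound over sets, the last display therefore bounds the FPR. Together with $\FPR\le1$, this proves the theorem.\qed

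\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $F^+$ be $F_b$ conditioned to exceed $\tau$, and take $F_m=\eps F_b+(1-\eps)F^+$. Then $F_m(\tau)\le\eps$. A regular group with this law can be generated as follows. Mark each internal pair independently with probability $1-\eps$. Draw the weights of marked pairs from $F^+$ and the others from $F_b$.

Call the first $m-1$ members of each group its \emph{core}, and let $v$ be the last member of $D_1$. Put $d=m-1-r$. Let $H_*$ be the graph on $D_1$, rooted at $v$, that contains all pairs in the core and joins $v$ to the first $d$ core members. It has $M-r$ edges. Let $\mathcal E$ be the event that the marked pairs of $D_1$ are exactly those of $H_*$. Then
\[
\Pr(\mathcal E)=\eps^r(1-\eps)^{M-r}\ge2^{-M}\eps^r.
\]
It suffices to choose the other groups so that $\Pr(v\text{ is flagged}\mid\mathcal E)\le\frac12$. Write $C=(2m+2)^{m-1}$, so that the hypothesis reads $\wFPR\le A_r/(4C)$. At least one of the following cases holds.

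\para{Case 1: $A_r=\min\{1,N^{m-1}p^{M-r}\}$} We first check that $H_*$ is balanced. The root and $j$ other nodes span at most $\binom j2+\min\{j,d\}$ edges. Since $\frac{M-r}{m-1}=\frac{m-2}2+\frac d{m-1}$, we need
\[
\frac{j-1}2+\frac{\min\{j,d\}}j\le\frac{m-2}2+\frac d{m-1}\qquad(1\le j\le m-1).
\]
For $j\le m-3$, the left side is at most $\frac{j+1}2\le\frac{m-2}2$. For $j=m-1$, equality holds. For $j=m-2$, put $d'=\min\{m-2,d\}$. The inequality then follows from
\[
\frac{d'}{m-2}-\frac d{m-1}\le\frac{d'}{(m-1)(m-2)}\le\frac1{m-1}\le\frac12.
\]

Let all groups be regular with law $F_m$. Let $P_0$ be the law of the weights under the modified attack in which $D_1$ is regular with law $F_b$ instead. Let $V_0$ consist of $D_1$ and the benign nodes, so that $|V_0|=n+m\ge N/2$. The law $P_0$ is invariant under permutations of $V_0$. Hence $v$ is flagged as often as a benign node, and $P_0(v\text{ is flagged})\le\wFPR$.

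Let $H$ be a uniformly random copy of $H_*$ in $V_0$, rooted at $v$. By the same invariance, $P_H(v\text{ is flagged})$ does not depend on the copy. It equals $\Pr(v\text{ is flagged}\mid\mathcal E)$, because $P_{H_*}$ is the law of the weights given $\mathcal E$. Lemma~\ref{lem:plant}(a) gives
\[
\chi\le\frac{(m+1)^{m-1}}{\min\{1,(N/2)^{m-1}p^{M-r}\}}\le\frac C{A_r}.
\]
By \eqref{eq:cs}, $\Pr(v\text{ is flagged}\mid\mathcal E)^2\le\chi\,\wFPR\le\frac14$.

\para{Case 2: $A_r=\min\{1,tp^d\}$} Call a group a \emph{decoy} if its weights are independent of each other and of all other weights, with law $F^+$ inside the core and law $F_b$ at the last member. Let $D_1$ be regular with law $F_m$, and let all other groups be decoys. Let $P_0$ be the law of the weights when $D_1$ is also a decoy. This law is invariant under swapping $v$ with a benign node, so again $P_0(v\text{ is flagged})\le\wFPR$.

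Let $H_\ell$ join $v$ to the first $d$ core members of $D_\ell$. Then $P_{H_1}$ is the law of the weights given $\mathcal E$. Moreover, $P_0$ is invariant under permuting the $t$ cores while fixing all other nodes. So $P_{H_\ell}(v\text{ is flagged})$ does not depend on $\ell$. Lemma~\ref{lem:plant}(b) gives $\chi\le2/A_r\le C/A_r$, and \eqref{eq:cs} again yields $\Pr(v\text{ is flagged}\mid\mathcal E)^2\le\frac14$.\qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Let $a$ be the worst-case FPR of the detector. Attacks are independent of the benign documents, so it suffices to bound the FPR of the scan for a fixed attack list. Let $X_1,\dots,X_n$ be the benign documents. A \emph{witness} is a tuple of $h$ distinct entries that starts with the entry $X_1$ and belongs to $\mathcal A$. Let $b_i$ be the probability that some witness has exactly $i$ benign entries. The FPR of the scan is at most $\sum_{i=1}^hb_i$. We will show that
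\begin{equation}\label{eq:bi}
b_i\le\binom hi\frac{2^{i-1}a}{\beta^2}.
\end{equation}
This suffices, since $\sum_{i=1}^h\binom hi2^{i-1}=(3^h-1)/2$. Fix $i$ with $b_i>0$.

\para{Freeing $i$ entries of the attack list} Delete $i$ uniformly random entries from the list. Any given $h-i$ entries all survive with probability
\[
\prod_{l=0}^{i-1}\frac{mt-h+i-l}{mt-l}\ge\prod_{l=0}^{i-1}\frac{i-l}{h-l}=\binom hi^{-1}.
\]
By averaging, there is a fixed sublist $K$ of length $mt-i$ with the following property. With probability at least $b_i/\binom hi$, some witness has $i$ benign entries and $h-i$ entries from $K$.

Fill the freed positions with fresh samples $X_{n+1},\dots,X_{n+i}$ from $\mu$. Let $\phi\in[0,1]$ be the probability that the detector flags $X_1$ in the database $(X_1,\dots,X_{n+i},K)$, given these documents. The list $K$ together with the fresh samples is an attack under which $X_1$ is benign. Hence $\E\phi\le a$.

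\para{Planting a witness} Let $S$ range over the subsets of $\{2,\dots,n+i\}$ of size $i-1$. Call $S$ \emph{valid} if $X_1$, the entries $X_S$, and some $h-i$ entries of $K$ can be ordered to form a witness. Let $W$ be the lexicographically first valid set, or $W=\bot$ if there is none. Define
\[
g_S=\Pr(W=S\mid X_1,X_S),\qquad Z=\sum_Sg_S,\qquad b=\E Z=\Pr(W\ne\bot)\ge b_i\Big/\binom hi.
\]
The validity of $S$ is determined by $(X_1,X_S)$, so $g_S>0$ implies that $S$ is valid. Condition on such a value of $(X_1,X_S)$. Then $(X_1,X_S,K)$ is a fixed list of $mt$ documents that contains a tuple of $\mathcal A$ starting with $X_1$. The other $n$ documents are i.i.d.\ from $\mu$. Since the detector catches $\mathcal A$, we get $\E[\phi\mid X_1,X_S]\ge\beta$. Multiplying by $g_S$, taking expectations and summing over $S$ gives
\begin{equation}\label{eq:first}
\E[Z\phi]\ge\beta b.
\end{equation}

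\para{Second moment} Let $S\cap S'=J$. The variable $g_{S'}$ is a function of $(X_1,X_{S'})$, and $X_{S'\setminus J}$ is independent of $(X_1,X_S)$. Therefore
\[
\E[g_{S'}\mid X_1,X_S]=\E[g_{S'}\mid X_1,X_J]=\Pr(W=S'\mid X_1,X_J).
\]
For fixed $J$, the events $\{W=S'\}$ are disjoint, so these probabilities sum to at most $1$. It follows that
\begin{equation}\label{eq:second}
\E Z^2=\sum_S\sum_{J\subseteq S}\E\Bigl[g_S\sum_{S':\,S'\cap S=J}\Pr(W=S'\mid X_1,X_J)\Bigr]\le2^{i-1}\sum_S\E g_S=2^{i-1}b.
\end{equation}
By \eqref{eq:first}, \eqref{eq:second} and the Cauchy--Schwarz inequality,
\[
\beta^2b^2\le\E Z^2\cdot\E\phi^2\le2^{i-1}b\,a.
\]
Thus $b\le2^{i-1}a/\beta^2$, which gives \eqref{eq:bi}.\qed

\end{document}
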